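# SYNCHRONIZING MANY NOISY CURVES: NEARLY SHARP MINIMAX RATES UNDER A QUADRATIC PENALTY

Claude

*Autonomous unpublished manuscript*

When $m$ curves are aligned from $n$ noisy values each, the errors of alignment need not average out. We study this effect for the global dynamic time warping problem of Wang and Gasser (1999), with a fixed quadratic penalty and positive weight on derivatives. We assume a stable minimizer, Hölder smoothness $\beta>3$, an equidistant design, Gaussian errors (sub-Gaussian for upper bounds) and $m$ at most polynomial in $n$. If the sup-norms of each curve and of its derivative are attained at single nondegenerate peaks, the minimax rate for the aligned average is
$$(mn)^{-(\beta-1)/(2\beta+1)}+n^{-(\beta-1)(\beta-2)/(2\beta+1)},$$
up to logarithmic factors in the second term only. Without the peak condition the rate is exactly $(\log n/n)^{(\beta-1)/(2\beta+1)}$, and additional curves do not help. The exact rates for the warping functions are found in both cases. Under the peak condition and suitable bandwidth conditions, normal approximations centered at the true values are derived.

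*AMS subject classifications.* Primary 62G08; secondary 62G20, 62R10.

*Key words and phrases.* Bias correction, curves, dynamic time warping, minimax rate, structural average, warping functions.

**1. Introduction.** Curves recorded on different subjects often show the same features at different times. Their pointwise mean blurs these features, so it is customary to align the curves before averaging them. We consider data
$$y_{ij}=f_i(j/n)+\varepsilon_{ij},\qquad j=1,\dots,n;\quad i=1,\dots,m, \tag{1}$$
with unknown smooth curves $f_i$ on $[0,1]$ and independent errors $\varepsilon_{ij}$. The objects of interest are increasing warping functions $g_i$ and the structural average $\mu=m^{-1}\sum_i f_i\circ g_i$.

Kneip and Gasser (1992) obtained the $g_i$ from landmarks, and Wang and Gasser (1998) gave confidence bounds for the resulting average. Wang and Gasser (1997) aligned two curves by dynamic time warping. Wang and Gasser (1999), hereafter WG, defined all $m$ warping functions by one variational problem, which requires no model linking the curves.

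For curves with four derivatives and a bandwidth $b$, Theorem 6.1 of WG states a bias of order $b^2+(\log n/(nb^3))^{1/2}$. The stochastic terms have order $(nb^5)^{-1/2}$ for $g_i$ and $(mnb^5)^{-1/2}$ for $\mu$. The best resulting rates are $n^{-2/9}$ for $g_i$ and $(mn)^{-2/9}+(\log n/n)^{2/7}$ for $\mu$. That theorem is formulated for a flat penalty, and two of its assumptions are incompatible (Remark 2.1 below). We therefore use the quadratic penalty, for which Remark 6.3(ii) of WG asserts the same rates.

Later theory has mostly assumed a common shape. Tang and Müller (2008) treat piecewise linear warping functions, and Chakraborty and Panaretos (2021) obtain rates under amplitude variation of rank one. The closest minimax result that we know is due to Bigot and Gendre (2013). For shifted copies of one curve of smoothness $s$, with $m$ of order at most $n^{1/6}$, they attain the error $n^{-1/2}+(mn)^{-s/(2s+1)}$ and prove that the second term is necessary. These models have different targets from that of WG.

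Our question is how much the estimation of the structural average of WG gains from additional curves, and where the gain stops. We assume Hölder smoothness $\beta>3$, positive weight on derivatives in the cost, a stable minimizer, sub-Gaussian errors (Gaussian for lower bounds) and $m$ bounded by any fixed power of $n$. The answer depends on the sup-norms by which the cost is standardized. In general the minimax rate is $(\log n/n)^{(\beta-1)/(2\beta+1)}$, regardless of $m$. If the sup-norms are attained at single nondegenerate peaks, the rate becomes
$$(mn)^{-(\beta-1)/(2\beta+1)}+n^{-(\beta-1)(\beta-2)/(2\beta+1)}, \tag{2}$$
apart from logarithms in the second term. The gain thus continues until $m$ is about $n^{\beta-3}$, and no estimator can extend it by a further power of $n$. For four derivatives, (2) equals $(mn)^{-1/3}+n^{-2/3}$, which can be much smaller than $n^{-1/2}$.

The estimator corrects a preliminary alignment by a Taylor expansion evaluated on independent parts of the data. This device is well established in functional estimation. See Nemirovski (2000), Zhou, Li and Zhang (2021), Chang and Kuchibhotla (2026) and especially Koltchinskii and Li (2023), whose form of it we adopt. Restricting the combinations of resolution levels in higher order terms goes back to Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). One of our lower bounds uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Another uses an oscillating prior, as in deconvolution [Fan (1991)]. The main additional work is to bound the derivatives of the alignment map, of every order, uniformly in the number of coupled curves.

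Section 2 sets out the variational problem and the assumptions, and Section 3 defines the estimators. The alignment map is analyzed in Section 4, and two examples follow in Section 5. The theorems are stated and proved in Section 6.

**2. Dynamic time warping for a sample of curves.** Fix $a>0$ and $\alpha\in[0,1)$, and put $\alpha_0=\alpha$, $\alpha_1=1-\alpha$. Let $\|\cdot\|$ be the sup-norm on $[0,1]$, and let $\theta_{ik}=\|f_i^{(k)}\|$ for $k=0,1$. For $x\in\mathbb R^m$ define
$$W(x)=\sum_{k=0}^1\alpha_k^2\sum_{i=1}^m\Big(\frac{f_i^{(k)}(x_i)}{\theta_{ik}}-\frac1m\sum_{j=1}^m\frac{f_j^{(k)}(x_j)}{\theta_{jk}}\Big)^2 .$$
Let $\mathcal G$ be the set of nondecreasing $C^1$ functions on $[0,1]$ that fix $0$ and $1$. The warping functions $g=(g_1,\dots,g_m)$ minimize
$$J(\gamma)=\int_0^1\Big[W(\gamma(t))+a\sum_i(\gamma_i'(t)-1)^2\Big]dt,\qquad \gamma\in\mathcal G^m. \tag{3}$$
This is problem (5) of WG with the penalty $\phi(x)=a(x-1)^2/2$. We write
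$$X_i=(g_i,\,f_i\circ g_i),\qquad \bar X=m^{-1}\sum_iX_i=(\bar g,\mu).$$
The curves are nonrandom, and the targets belong to the given sample.

Put $H=\frac12\nabla W$, so that
$$H_i(x)=\sum_{k=0}^1\alpha_k^2\sum_j\Big(1_{i=j}-\frac1m\Big)\frac{f_j^{(k)}(x_j)\,f_i^{(k+1)}(x_i)}{\theta_{jk}\theta_{ik}}. \tag{4}$$
Let $Q(x)$ be the symmetric Jacobian matrix of $H$, and put $A(t)=Q(g(t))$. The Euler equation $ag''=H(g)$, with its boundary conditions, reads
$$\Psi(g):=g-\mathrm{id}+a^{-1}G[H(g)]=0, \tag{5}$$
where $Gz(t)=\int_0^1\min(t,s)(1-\max(t,s))z(s)\,ds$ acts on each component. At a solution of (5), Taylor's formula gives, for $v$ vanishing at $0$ and $1$,
$$J(g+v)-J(g)=a\sum_i\int v_i'^2+2\int_0^1(1-s)\int v^TQ(g+sv)v\,dt\,ds. \tag{6}$$

REMARK 2.1. Theorem 6.1 of WG assumes that the slopes $g_i'$ stay in the interior of an interval on which $\phi=0$ (their Assumption 1) and that $A(t)$ is invertible (their Assumption 4). The first condition reduces the Euler equation to $H(g(t))=0$ for all $t$. Differentiation gives $A(t)g'(t)=0$ with $g'(t)\ne0$, so the second condition fails. Moreover, $W(g(t))$ is then constant, and $g\circ\gamma$ is another minimizer for every $\gamma\in\mathcal G$ that is $C^1$-close to the identity. The target itself is therefore not determined in that setting.

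We use the following assumptions, with fixed constants $\beta>3$ and $R,\delta,\sigma,q>0$. Put $p=\lceil\beta\rceil$. The space $C^\beta$ consists of functions whose derivative of order $p-1$ is Hölder continuous with exponent $\beta-p+1$.

ASSUMPTION A. The errors are independent and centered, $\operatorname{Var}\varepsilon_{ij}=\sigma_i^2$, and $Ee^{s\varepsilon_{ij}}\le e^{\sigma^2s^2/2}$ for all real $s$. Further, $2\le m\le n^q$.

ASSUMPTION B. For all $i$, $\|f_i\|_{C^\beta}\le R$, $\|f_i\|\ge\delta$ and $\|f_i'\|\ge\delta$.

ASSUMPTION C. There is $g\in\mathcal G^m$ with all $g_i'\ge\delta$ such that
$$J(\gamma)-J(g)\ge\delta\sum_i\int(\gamma_i'-g_i')^2\qquad\text{for all }\gamma\in\mathcal G^m.$$

ASSUMPTION D. For all $i$ and $k=0,1$ there is $x_{ik}\in[\delta,1-\delta]$ such that
$$|f_i^{(k)}(x)|\le\|f_i^{(k)}\|-\delta(x-x_{ik})^2\qquad\text{for all }x\in[0,1].$$

Let $\mathcal S$ be the class of samples $f=(f_1,\dots,f_m)$ satisfying B and C, and let $\mathcal S^*$ be the subclass that also satisfies D.

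REMARK 2.2. Assumption C takes the place of Assumptions 1 and 4 of WG. Section 5 shows that it follows from B when $a$ is large and $\delta\le1/2$. For any $a$ and small enough $\delta$, it also holds near a sample with a common shape. Assumption D does not require the peaks of different curves to correspond to each other.

Throughout, $n$ is large. Constants $C,c$ and order symbols may depend on the fixed quantities above and on fixed auxiliary functions. They do not depend on $m,n,i,t$ or the sample.

**3. Estimating the warping functions and the average curve.**

3.1. *Smoothing.* Extend functions from $[0,1]$ to $\mathbb R$ by the reflection of Hestenes (1941). For $-1\le x<0$ use $\sum_{k=1}^pc_kf(-x/k)$, where $\sum_kc_k(-1/k)^j=1$ for $0\le j<p$. Proceed symmetrically at $1$. Then multiply by a smooth function that equals one on $[0,1]$ and is supported in $(-1,2)$. The resulting linear operator $T$ is bounded in $L^1$, $L^\infty$ and $C^\beta$. We identify $f_i$ with $Tf_i$. For functions on $\mathbb R$ put
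$$|u|_k=\max_{j\le k}\sup_{\mathbb R}|u^{(j)}|,$$
and for $u=(u_1,\dots,u_m)$ put $|u|_k=\max_i|u_i|_k$.

Divide the design into the subgrids $\{j/n:j\equiv v \bmod (p+1)\}$, $v=0,\dots,p$. Let $I_v$ denote piecewise polynomial interpolation on subgrid $v$. Between two consecutive nodes it uses the left node and the next $p$ nodes. Near the ends it uses the first or last $p+1$ nodes. Then $\|I_vf_i-f_i\|\le Cn^{-\beta}$.

Let $K$ be a real even Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. With $K_r=r^{-1}K(\cdot/r)$ we have $|K_r*f_i-f_i|_k\le Cr^{\beta-k}$ for $k\le3$ and $r\le1$. Define
$$\hat f_r^v=(K_r*TI_vy_i)_{i\le m}. \tag{7}$$
The components of (7) belong to the class $\mathcal B_r$ of bounded functions with spectrum in $[-1/r,1/r]$. Such functions are entire and satisfy Bernstein's inequalities [Boas (1954)]:
$$|u'|_0\le|u|_0/r,\qquad |u(z)|\le e^{|\operatorname{Im}z|/r}|u|_0. \tag{8}$$

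3.2. *A corrected alignment.* From now on,
$$b=(\log n/n)^{1/(2\beta+1)},\qquad \tilde f=\hat f_b^0 .$$
The plug-in estimator $X_i(\tilde f)$ is obtained by minimizing (3) for the curves $\tilde f$. To correct it, put $h_l=2^{-l}b$ and choose an integer $L\ge0$ such that
$$h:=h_L\ge b^{\beta-2}(\log n)^2. \tag{9}$$
For $v\ge1$ let $\hat\Delta_0^v=\hat f_b^v-\tilde f$ and $\hat\Delta_l^v=\hat f_{h_l}^v-\hat f_{h_{l-1}}^v$, $l\ge1$. Our estimator is
$$\hat X_i=X_i(\tilde f)+\sum_{k=1}^p\frac1{k!}\sum_{l_1+\dots+l_k\le L}D^kX_i(\tilde f)\big[\hat\Delta_{l_1}^1,\dots,\hat\Delta_{l_k}^k\big]. \tag{10}$$
Here $D^k$ denotes the mixed directional derivative of $f\mapsto X_i(f)$, including the dependence through the sup-norms.

Let $\hat g_i$ be the first component of $\hat X_i$, and let $\hat\mu$ be the second component of $m^{-1}\sum_i\hat X_i$. All final estimates, including the plug-in ones, are truncated to $[-n^\beta,n^\beta]$. They are set to zero when the minimizer or the required derivatives are not defined. These conventions matter only on negligible events.

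REMARK 3.1. Formula (10) requires one nonlinear alignment. The derivatives are found by differentiating (5), which gives linear equations that all involve the same operator.

**4. Some analytic considerations.** This section is deterministic. Fix $f^\circ\in\mathcal S$, and mark the quantities belonging to it by a circle. The influence of curve $j$ on curve $i$ will be measured by
$$w_{ij}=1_{i=j}+1/m .$$
Note that $\sum_jw_{ij}=2$, $\sum_kw_{ik}w_{kj}\le3w_{ij}$ and, by (4), $|Q_{ij}^\circ|\le Cw_{ij}$. We put $\nu=\min(1,\beta-3)$ and give $C[0,1]^m$ the norm $\max_i\|v_i\|$.

4.1. *The linearized equation.* For a continuous matrix function $A$, possibly complex, let $\Gamma_Av=v+a^{-1}G[Av]$.

LEMMA 4.1. *There is a constant $\epsilon_1>0$ such that, if $\|A_{ij}-A_{ij}^\circ\|\le\epsilon_1w_{ij}$ for all $i,j$, then $\Gamma_A$ is invertible on $C[0,1]^m$ and*
$$\|(\Gamma_A^{-1}z)_i\|\le C\sum_jw_{ij}\|z_j\|. \tag{11}$$
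*Moreover, $\Gamma_{A^\circ}^{-1}(\Gamma_A-\Gamma_{A^\circ})$ has norm at most $1/2$.*

PROOF. If $v\in C^1[0,1]^m$ vanishes at $0$ and $1$, then $g^\circ+sv\in\mathcal G^m$ for small $|s|$. Thus $g^\circ$ solves (5), and Assumption C and (6) give
$$a\sum_i\int v_i'^2+\int v^TA^\circ v\ge\delta\sum_i\int v_i'^2 .$$
Hence the symmetric operator $\mathcal L=-a\,d^2/dt^2+A^\circ$ is coercive on $(H_0^1)^m$. Taking $v$ with one nonzero component shows that each $-a\,d^2/dt^2+A_{ii}^\circ$ is coercive with the same constant.

Write $N(v_i)=\|v_i'\|_{L^2}$, and let $N^*$ be the dual norm. If $\mathcal Lv=z$, the two coercivity statements give
$$\sum_iN(v_i)^2\le C\sum_iN^*(z_i)^2,\qquad N(v_i)\le CN^*(z_i)+\frac Cm\sum_jN(v_j). \tag{12}$$
Consequently $\max_iN(v_i)\le C\max_iN^*(z_i)$. Since $\mathcal L^{-1}$ is symmetric, duality yields $\sum_iN(v_i)\le C\sum_iN^*(z_i)$. Inserting this in (12), we obtain
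$$\|v_i\|\le N(v_i)\le C\sum_jw_{ij}N^*(z_j).$$
As $\Gamma_{A^\circ}^{-1}z=z-\mathcal L^{-1}(A^\circ z)$, this proves (11) for $A^\circ$. For general $A$, use the Neumann series about $\Gamma_{A^\circ}$. Because $\sum_kw_{ik}w_{kj}\le3w_{ij}$, its term of order $l$ satisfies (11) with constant $C(C\epsilon_1)^l$. Both assertions follow for small $\epsilon_1$. $\square$

We shall twice use the following *fixed point principle*. Suppose that $Q(\gamma(\cdot))$ satisfies the condition of Lemma 4.1 for all $\gamma$ in a closed ball of radius $\rho$ about some $g^1$. Then $\gamma\mapsto\gamma-\Gamma_{A^\circ}^{-1}\Psi(\gamma)$ has Lipschitz constant $1/2$ on the ball. If also $\max_i\|\Psi_i(g^1)\|\le c\rho$ for a small constant $c$, then (5) has exactly one solution in the ball. Its distance from $g^1$ is at most $C\max_i\|\Psi_i(g^1)\|$.

4.2. *First derivatives.* For the moment we treat $\theta=(\theta_{ik})$ as a free parameter in (3).

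LEMMA 4.2. *There is a constant $\epsilon_0>0$ such that the following holds for real $f\in C^3(\mathbb R)^m$ and real $\theta$ with $|f-f^\circ|_3\le\epsilon$, $\max_{i,k}|\theta_{ik}-\theta_{ik}^\circ|\le\epsilon$ and $\epsilon<\epsilon_0$.*

(i) *Assumption C holds with $\delta/2$, and the minimizer satisfies $\|g_i-g_i^\circ\|_{C^2}\le C\epsilon$.*

(ii) *$X_i$ is continuously differentiable in finitely many directions at a time. Its derivative in the direction $(u,\vartheta)$ is*
$$\sum_jc_{ij}\vartheta_{j1}+\Lambda_i,\qquad \|\Lambda_i\|\le C\sum_jw_{ij}\big(|u_j|_0+|\vartheta_{j0}|\big), \tag{13}$$
*where $\Lambda_i$ is linear in $(u_j,\vartheta_{j0})_{j\le m}$. The functions $c_{ij}=\partial X_i/\partial\theta_{j1}$ satisfy $\|c_{ij}\|\le Cw_{ij}$ and $\|c_{ij}-c_{ij}^\circ\|\le C\epsilon^\nu w_{ij}$.*

PROOF. (i) The matrix $Q$ involves at most three derivatives of the curves, so
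$$|Q_{ij}(x)-Q_{ij}^\circ(x')|\le C\big(\epsilon+\max_k|x_k-x_k'|^\nu\big)w_{ij}. \tag{14}$$
Choose $\rho$ and then $\epsilon_0$ so small that the fixed point principle applies about $g^\circ$, even with $\epsilon_1/2$ in place of $\epsilon_1$. It gives a solution $g$ of (5) within $C\epsilon$ of $g^\circ$. The equation $ag''=H(g)$ then gives $\|g_i-g_i^\circ\|_{C^2}\le C\epsilon$, $g_i'\ge\delta/2$ and $\|g_i\|_{C^3}\le C$.

To see that $g$ is the global minimizer, let $\gamma\in\mathcal G^m$ and $v=\gamma-g$. Choose $\tau=1-C\epsilon$ such that $\tau g_i'\le(g_i^\circ)'$ for all $i$. Then $g^\circ+\tau v\in\mathcal G^m$. Apply (6) to both costs. Since $\|v_i\|\le1$, (14) gives
$$\big|J(g+v)-J(g)-\tau^{-2}\{J^\circ(g^\circ+\tau v)-J^\circ(g^\circ)\}\big|\le C\epsilon^\nu\sum_i\int v_i^2 .$$
Assumption C for $f^\circ$ and $\int v_i^2\le\int v_i'^2$ now prove (i).

(ii) Differentiability follows from the implicit function theorem. The derivative solves $\Gamma_A\dot g=-a^{-1}G\dot H$, where $\dot H$ is the derivative of (4) at fixed $x=g(t)$. The key inequality is
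$$\|G[\varphi\,u^{(k)}(g_j)]\|\le C\|\varphi\|_{C^k}\|u\circ g_j\|,\qquad k=0,1,2, \tag{15}$$
for scalar functions $\varphi$ and $u$. To prove it, put $U=u\circ g_j$. Then
$$u'(g_j)=U'/g_j',\qquad u''(g_j)=U''/g_j'^2-U'g_j''/g_j'^3 .$$
Hence $\varphi u^{(k)}(g_j)=\sum_{l\le k}(\varphi_lU)^{(l)}$ with $\|\varphi_l\|\le C\|\varphi\|_{C^k}$. Now (15) follows from the identities
$$G[V'](t)=t\int_0^1V-\int_0^tV,\qquad G[V''](t)=(1-t)V(0)+tV(1)-V(t).$$

In $\dot H_i$, the factor $u_j^{(k)}(g_j)$ is multiplied by $f_i^{(k+1)}(g_i)$, which is bounded in $C^k$. The factor $u_i^{(k+1)}(g_i)$ is multiplied by $f_j^{(k)}(g_j)$, which is bounded in $C^{k+1}$. Thus (15) gives
$$\|G\dot H_i\|\le C\sum_jw_{ij}\big(|u_j|_0+|\vartheta_{j0}|+|\vartheta_{j1}|\big).$$
By (11) the same bound holds for $\dot g_i$, and hence for the derivative $u_i(g_i)+f_i'(g_i)\dot g_i$ of $f_i\circ g_i$. This proves (13) and the bound on $c_{ij}$.

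Finally, $\partial H_i/\partial\theta_{j1}$ differs from its circled version by at most $C\epsilon w_{ij}$, and $\|A_{ij}-A_{ij}^\circ\|\le C\epsilon^\nu w_{ij}$. Subtracting the two linear equations and using (11) gives the bound on $c_{ij}-c_{ij}^\circ$. $\square$

Let $f$ and $f^*$ both be within $\epsilon<\epsilon_0$ of $f^\circ$ in $|\cdot|_3$, each standardized by its own sup-norms. Put $\vartheta_j=\|(f_j^*)'\|-\|f_j'\|$. Integrating (13) along the segment from $(f,\theta)$ to $(f^*,\theta^*)$ gives
$$\Big\|X_i(f^*)-X_i(f)-\sum_jc_{ij}^\circ\vartheta_j\Big\|\le C\sum_jw_{ij}\big(\epsilon^\nu|\vartheta_j|+|f_j^*-f_j|_0\big). \tag{16}$$
In particular,
$$\|X_i(f^*)-X_i(f)\|\le C\sum_jw_{ij}|f_j^*-f_j|_1. \tag{17}$$
Thus errors in $f_i''$ do not enter these bounds, and errors in $f_i'$ enter (16) only through $\|f_i'\|$.

4.3. *The peaks.* In the rest of this section $f^\circ\in\mathcal S^*$. Let $s_{ik}$ be the sign of $(f_i^\circ)^{(k)}(x_{ik}^\circ)$.

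LEMMA 4.3. *If $\epsilon_0$ is small enough, every real $f$ with $|f-f^\circ|_3\le\epsilon<\epsilon_0$ satisfies Assumption D with a fixed smaller constant. The point $x_{ik}$ is the only zero of $f_i^{(k+1)}$ in a neighborhood of $x_{ik}^\circ$ of fixed size. Further,*
$$|x_{ik}-x_{ik}^\circ|\le C\epsilon,\qquad \theta_{ik}=s_{ik}f_i^{(k)}(x_{ik}),\qquad s_{ik}f_i^{(k+2)}(x_{ik})\le-\delta .$$

PROOF. Put $\varphi=s_{ik}f_i^{(k)}$ and $x^\circ=x_{ik}^\circ$. Assumption D gives $(\varphi^\circ)'(x^\circ)=0$ and $(\varphi^\circ)''(x^\circ)\le-2\delta$. By Hölder continuity there is a constant $\rho_1\le\delta/2$ such that $\varphi>0$ and $\varphi''\le-\delta$ on $|x-x^\circ|\le\rho_1$. Since $|\varphi'(x^\circ)|\le\epsilon$, this interval contains exactly one zero of $\varphi'$, within $\epsilon/\delta$ of $x^\circ$. On the rest of $[0,1]$ we have $|\varphi|\le\varphi(x^\circ)-\delta\rho_1^2+2\epsilon$. The assertions follow. $\square$

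4.4. *Higher derivatives.* On $\mathcal B_r$ the alignment map extends to complex curves. This yields bounds of all orders from a bound of order two.

LEMMA 4.4. *Let $r\le1$, and let $f,u^1,\dots,u^k\in\mathcal B_r^m$ be real, with $|f-f^\circ|_3<\epsilon_0$ and $k\ge2$. Then $z\mapsto X_i(f+\sum_vz_vu^v)$ is analytic near zero, and*
$$\|D^kX_i(f)[u^1,\dots,u^k]\|\le C_kr^{2-k}\Big(\sum_jw_{ij}|u_j^1|_2\Big)\prod_{v=2}^k|u^v|_2. \tag{18}$$

PROOF. Normalize so that $|u^v|_2=1$. Put $f_z=f+\sum_vz_vu^v$ for complex $z$ with $|z_v|<\rho'r/k$. We shall choose a small constant $\rho$, and then $\rho'$ much smaller than $\rho$. By (8), on the strip $|\operatorname{Im}x|\le r$ we have
$$|f_i^{(l)}|\le C\ \ (l\le3),\qquad |f_i^{(4)}|\le C/r,$$
$$|(f_z-f)_i^{(l)}|\le C\rho'r\ \ (l\le2),\qquad |(f_z-f)_i'''|\le C\rho'.$$

We first continue the sup-norms. Fix $j$ and $l\in\{0,1\}$, and put $\varphi_z=s_{jl}f_{z,j}^{(l)}$. On the complex disk of radius $\rho r$ about $x_{jl}$ we have $|\varphi_z''-\varphi_0''(x_{jl})|\le C(\rho+\rho')\le\delta/2$. Also $|\varphi_z'(x_{jl})|\le C\rho'r$. Hence $x\mapsto x-\varphi_z'(x)/\varphi_0''(x_{jl})$ is a contraction of the disk. Its fixed point $x(z)$ is holomorphic, being a uniform limit of holomorphic iterates.

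Put $\theta_{jl}(z)=\varphi_z(x(z))$. By Lemma 4.3 this is the true sup-norm for small real $z$. Write $u=u^1$, $u^*=u^2$ and $\partial_v=\partial/\partial z_v$. Then
$$\partial_1\theta_{jl}=s_{jl}u_j^{(l)}(x(z)),\qquad \partial_1\partial_2\theta_{jl}=-\frac{u_j^{(l+1)}(x(z))\,(u_j^*)^{(l+1)}(x(z))}{\varphi_z''(x(z))}. \tag{19}$$
Both expressions are bounded by $C|u_j|_2$. Likewise $|\partial_v\theta_{jl}|\le C$ for every $v$, so $|\theta_{jl}(z)-\theta_{jl}(0)|\le C\rho'r$.

Next we continue the warping functions. Consider (5) for $(f_z,\theta(z))$ on the complex ball of radius $\rho r$ about the real solution for $f$. On this ball $Q_{ij}$ changes by at most $C(\rho+\rho')w_{ij}\le\epsilon_1w_{ij}/2$. The residual at the center is at most $C\rho'r$. The fixed point principle gives a solution $g(z)$, holomorphic in $z$. By uniqueness it agrees with the minimizer of Lemma 4.2 for small real $z$. Equation (5) shows that $g_i(z)$ is within $C\rho'r$ of $g_i(0)$ in $C^2$. Thus $|g_i'|\ge\delta/4$ and $\|g_i\|_{C^3}\le C$, so (15) remains valid for entire functions.

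Put $d_i=\sum_jw_{ij}|u_j|_2$. Differentiate (5) once, apply (11), and use the differentiated equation again. This gives
$$\|\partial_1g_i\|_{C^1}\le Cd_i,\qquad \|\partial_2g_i\|_{C^1}\le C .$$
A second differentiation gives $\Gamma_A\partial_1\partial_2g=-a^{-1}GB$, where $B_i$ collects the terms of $\partial_1\partial_2[H_i(g)]$ that do not contain $\partial_1\partial_2g$.

By (19) and the preceding bounds, the terms of $B_i$ arising from the summand $j$ of (4) are at most $Cw_{ij}(d_i+d_j)$, with three exceptions. These occur when both differentiations fall on $f_{z,i}''(g_i)$. Apart from constant factors of size $O(w_{ij})$, they are $f_{z,j}'(g_j)$ times
$$u_i'''(g_i)\,\partial_2g_i,\qquad (u_i^*)'''(g_i)\,\partial_1g_i,\qquad f_{z,i}^{(4)}(g_i)\,\partial_1g_i\,\partial_2g_i .$$
Apply (15) with one derivative to $u_i''$, $(u_i^*)''$ and $f_{z,i}'''$, respectively. After $G$ has acted, each exceptional term is at most $Cw_{ij}d_i$. Therefore $\|GB_i\|\le Cd_i$, and (11) gives $\|\partial_1\partial_2g_i\|\le Cd_i$.

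The chain rule gives the same bound for $f_{z,i}\circ g_i$. Thus $\|\partial_1\partial_2X_i\|\le Cd_i$ on the whole polydisk. Cauchy's inequality in $z_3,\dots,z_k$ proves (18). $\square$

**5. Two examples.**

5.1. *A large penalty.* Under Assumption B, $|H_i|$ and $\sum_j|Q_{ij}|$ are bounded on $\mathbb R^m$ by a constant $C_0$ that does not depend on $a$ or $m$. For large $a$ the map $\gamma\mapsto\mathrm{id}-a^{-1}G[H(\gamma)]$ is a contraction, as observed by WG. Its fixed point has $\|g_i'-1\|\le C_0/a$. By (6),
$$J(g+v)-J(g)\ge(a-C_0)\sum_i\int v_i'^2 .$$
Hence, if $\delta\le1/2$, B implies C for all $a$ above a threshold that is independent of $m$.

5.2. *A common shape.* Let $a>0$ be arbitrary, and let $f_i^\circ=a_iF$ with $1\le a_i\le2$. Here $F$ is smooth, $\|F'\|=1$ and $|F'|$ is not constant. Then $J(\mathrm{id})=0$ and $J(\gamma)\ge a\sum_i\int(\gamma_i'-1)^2$. So Assumption C holds with $g_i^\circ=\mathrm{id}$ and $\delta\le\min(a,1)$. By Lemma 4.2 it holds with $\delta/2$ in a $C^3$-neighborhood of $f^\circ$.

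From (4),
$$A_{ij}^\circ=\Big(1_{i=j}-\frac1m\Big)V_F,\qquad \frac{\partial H_i}{\partial\theta_{j1}}=-\Big(1_{i=j}-\frac1m\Big)\frac{\alpha_1^2F'F''}{a_j},$$
where $V_F=\alpha_0^2F'^2/\|F\|^2+\alpha_1^2F''^2$. Let $\zeta$ solve
$$-a\zeta''+V_F\zeta=\alpha_1^2F'F'',\qquad \zeta(0)=\zeta(1)=0 .$$
Substitution in the linearized Euler equation gives, with $\bar a=m^{-1}\sum_ia_i$,
$$\frac{\partial g_i}{\partial\theta_{j1}}=\Big(1_{i=j}-\frac1m\Big)\frac{\zeta}{a_j},\qquad \frac{\partial\mu}{\partial\theta_{j1}}=\frac{a_j-\bar a}{ma_j}\,F'\zeta. \tag{20}$$
There is a point $t_0$ with $F'(t_0)\zeta(t_0)\ne0$. Otherwise $\zeta$ would vanish on the open set $\{F'\ne0\}$. Since $\alpha_1>0$, the equation would then give $F'F''\equiv0$, and $|F'|$ would be constant.

**6. Statistical analysis.** We first describe the estimator (10). Let $Z_1,\dots,Z_m$ be independent, with $Z_j\sim N(0,\kappa\sigma_j^2)$ and $\kappa=(p+1)\int K'^2$. Put
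$$U_i(t)=\sum_j\frac{\partial g_i(t)}{\partial\theta_{j1}}Z_j,\qquad U_0(t)=m^{1/2}\sum_j\frac{\partial\mu(t)}{\partial\theta_{j1}}Z_j ,$$
where the derivatives are taken at the true sample. By Lemma 4.2 these variables have bounded variances. We call two sequences of laws *asymptotically equal* if their bounded Lipschitz distance tends to zero.

THEOREM 6.1. *Suppose that Assumptions A–D and (9) hold.*

(i) *The biases of $\hat g_i(t)$ and $\hat\mu(t)$ are $O(h^{\beta-1})$, and*
$$E(\hat g_i(t)-g_i(t))^2\le C\Big(h^{2\beta-2}+\frac1{nh^3}\Big),\qquad E(\hat\mu(t)-\mu(t))^2\le C\Big(h^{2\beta-2}+\frac1{mnh^3}\Big).$$

(ii) *If $nh^{2\beta+1}\to0$, the joint law of any fixed number of the variables $(nh^3)^{1/2}(\hat g_i(t)-g_i(t))$ is asymptotically equal to that of the corresponding $U_i(t)$. If $mnh^{2\beta+1}\to0$, the variables $(mnh^3)^{1/2}(\hat\mu(t)-\mu(t))$ may be included, with counterparts $U_0(t)$.*

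(iii) *For distinct $i,i'\ge1$, $\operatorname{Cov}(U_i(t),U_{i'}(t'))=O(1/m)$. Under the first condition in* (ii), *the estimated warping functions are therefore asymptotically independent when $m\to\infty$. For fixed $m$ the limiting correlation can equal $-1/(m-1)$.*

For a class $\mathcal C$ of samples, define the minimax risk
$$\mathcal R(\mu;\mathcal C)=\inf_{\check\mu}\sup_{f\in\mathcal C}\sup_t\big\{E(\check\mu(t)-\mu(t))^2\big\}^{1/2},$$
where the infimum is over all estimators. Define $\mathcal R(g;\mathcal C)$ in the same way, with an additional maximum over $i$. Put $\eta=(\beta-1)/(2\beta+1)$.

THEOREM 6.2. *Let Assumption A hold with $N(0,\sigma^2)$ errors. Let $R$ be sufficiently large and $\delta$ sufficiently small. For large $n$, uniformly in $2\le m\le n^q$:*

(i) $\mathcal R(g;\mathcal S)\asymp\mathcal R(\mu;\mathcal S)\asymp(\log n/n)^\eta$.

(ii) $\mathcal R(g;\mathcal S^*)\asymp n^{-\eta}$.

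(iii) *With $b=(\log n/n)^{1/(2\beta+1)}$,*
$$c\Big\{(mn)^{-\eta}+\Big(\frac{b^{\beta-2}}{\log n}\Big)^{\beta-1}\Big\}\le\mathcal R(\mu;\mathcal S^*)\le C\Big\{(mn)^{-\eta}+\big(b^{\beta-2}\log^2n\big)^{\beta-1}\Big\}.$$
*In particular, $\mathcal R(\mu;\mathcal S^*)\asymp(mn)^{-\eta}$ if $m\le n^{\beta-3}(\log n)^{-5\beta}$.*

*The upper bounds hold for all $R,\delta$ and all errors satisfying Assumption A.*

REMARK 6.1. For $\beta=4$ the rates compare as follows.

| | Warping functions | Structural average |
|---|---|---|
| Rates stated by WG | $n^{-2/9}$ | $(mn)^{-2/9}+(\log n/n)^{2/7}$ |
| Minimax over $\mathcal S$ | $(\log n/n)^{1/3}$ | $(\log n/n)^{1/3}$ |
| Minimax over $\mathcal S^*$ | $n^{-1/3}$ | $(mn)^{-1/3}+n^{-2/3}$, up to logarithms in the last term |

The rate in Theorem 6.2(ii) is the classical one for a first derivative [Stone (1980)], here obtained uniformly in $m$. A bandwidth for the normal approximation of $\hat\mu$ exists whenever $m=o(n^{\beta-3}(\log n)^{-5\beta})$.

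PROOF OF THEOREM 6.1. Apply Section 4 with the true sample $f$ as $f^\circ$. We treat two cases together. Either $X=X_i$, $M=1$ and $w_j=w_{ij}$, or $X=\bar X$, $M=m$ and $w_j=2/m$. In both cases (13), (17) and (18) hold with weights $w_j$, and
$$\sum_jw_j=2,\qquad \sum_jw_j^2\le4/M .$$
Put $\omega=b^{\beta-2}/h$. By (9), $h\ge n^{-1/2}$ and $(L+1)\omega\le C/\log n$.

*Step 1: the smoothed errors.* Let $\ell_j$ be the cardinal functions of $I_v$. They are bounded, are supported within $C/n$ of their nodes and sum to one. The noise in component $i$ of (7) is
$$\xi_i=\sum_j\varepsilon_{ij}\lambda_j,\qquad \lambda_j=K_r*T\ell_j .$$
We have $|\lambda_j|_0\le C/(nr)$, and $\sum_j|\lambda_j|$ has bounded supremum and bounded integral. Hence $\sum_j\lambda_j^2$ has supremum and integral at most $C/(nr)$.

By (8), $|\xi_i|\ge|\xi_i|_0/2$ on an interval of length $r/2$. The sub-Gaussian moment bound therefore gives, for $k\ge2$,
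$$E|\xi_i|_0^k\le\frac{2^{k+1}}r\int E|\xi_i(x)|^kdx\le\frac1r\Big(\frac{Ck}{nr}\Big)^{k/2}.$$
Take $k=4\beta\log n$ and sum over $i$. For $n^{-1/2}\le r\le1$ we obtain
$$\big(E|\xi|_0^k\big)^{1/k}\le C\big(\log n/(nr)\big)^{1/2}. \tag{21}$$
For $r=b$ the right side is $Cb^\beta$. By Markov's inequality and (8) there is an event $\mathcal E$, depending only on subgrid $0$, with $P(\mathcal E^c)\le n^{-4\beta}$ and
$$|\tilde f-f|_k\le Cb^{\beta-k}\quad\text{on }\mathcal E,\qquad k=0,\dots,3. \tag{22}$$

Now take $r=h$ and $x\in[\delta/2,1-\delta/2]$. Apart from a bounded number at the ends, the $\ell_j$ are translates of one function with integral $(p+1)/n$. The end functions and the reflected parts contribute $O(1/n)$ to $\lambda_j'(x)$, because $K$ decreases rapidly. Thus
$$\lambda_j'(x)=\frac{p+1}{n}K_h'(x-j/n)+O\Big(\frac{1}{n^2h^3(1+|x-j/n|/h)^2}+\frac1n\Big).$$
Since $nh\to\infty$ and $h\to0$, a Riemann sum over the subgrid gives, uniformly in $x$,
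$$nh^3\sum_j\lambda_j'(x)^2\to\kappa,\qquad \max_j|\lambda_j'(x)|\le C/(nh^2). \tag{23}$$

In Steps 2–4 we condition on subgrid $0$, assume $\mathcal E$ and omit the truncation. By (22) and Lemma 4.4, the estimator is well defined.

*Step 2: the Taylor remainder.* Put $\Delta_0=K_b*f-\tilde f$ and $\Delta_l=(K_{h_l}-K_{h_{l-1}})*f$. Let $S_l=\Delta_0+\dots+\Delta_l$ and $S_{-1}=0$. Both $\Delta_l$ and $S_l$ lie in $\mathcal B_{h_l}^m$, and
$$|\Delta_l|_2\le Ch_l^{\beta-2},\qquad |S_l|_2\le Cb^{\beta-2},\qquad |S_l|_3\le Cb^{\beta-3}.$$
Let $\Phi_l(s)=X(\tilde f+sS_l)$ for $0\le s\le1$. With $S=S_{l-1}+\tau\Delta_l$,
$$\Phi_l^{(p+1)}(s)-\Phi_{l-1}^{(p+1)}(s)=\int_0^1\Big\{(p+1)D^{p+1}X[\Delta_l,S,\dots,S]+sD^{p+2}X[\Delta_l,S,\dots,S]\Big\}d\tau,$$
where the derivatives are taken at $\tilde f+sS$. By (18) with $r=h_l$, the norm of this difference is at most $Ch_l^{\beta-1}(b^{\beta-2}/h_l)^p$.

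Since $p>\beta-1$, the sum of these bounds over $l\le L$ is at most $Ch^{\beta-1}\omega^p$. Hence $\|\Phi_L^{(p+1)}(s)\|\le Ch^{\beta-1}$. Also $\Phi_L(1)=X(K_h*f)$, which by (17) is within $Ch^{\beta-1}$ of $X(f)$. Taylor's formula gives
$$X(f)=X(\tilde f)+\sum_{k=1}^p\frac1{k!}\sum_{0\le l_1,\dots,l_k\le L}D^kX(\tilde f)[\Delta_{l_1},\dots,\Delta_{l_k}]+O(h^{\beta-1}). \tag{24}$$

*Step 3: the bias.* Write $|l|=l_1+\dots+l_k$. The terms of (24) that have no counterpart in (10) have $k\ge2$ and $|l|>L$. By (18) with $r=h$, each is at most
$$Ch^{2-k}b^{k(\beta-2)}2^{-(\beta-2)|l|}=Ch^{\beta-1}\omega^{k-1}2^{-(\beta-2)(|l|-L)}.$$
At most $(L+1)^{k-1}$ indices share a value of $|l|$. These terms therefore sum to $O(h^{\beta-1})$.

The subgrids are independent, so the expectation of a term of (10) is obtained by replacing each argument by its mean. We have $E\hat\Delta_l^v=\Delta_l+e_l^v$, where the interpolation error $e_l^v\in\mathcal B_h^m$ satisfies $|e_l^v|_j\le Cn^{-\beta}h^{-j}$. In particular $|e_l^v|_2\le Cb^{\beta-2}$. By (17) and (18), a term of order $k$ containing such an error is at most $Cn^{-\beta}h^{-1}\omega^{k-1}$. There are $O((L+1)^k)$ of them, so their total is $O(n^{-\beta}h^{-1}\log n)=O(h^{\beta-1})$. Thus the conditional bias is $O(h^{\beta-1})$.

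*Step 4: the stochastic terms.* From (8) and (21),
$$\big(E|\hat\Delta_l^v|_2^2\big)^{1/2}\le Cb^{\beta-2}2^{5l/2}.$$
We use the Efron–Stein inequality [Boucheron, Lugosi and Massart (2013), Theorem 3.1]. It bounds the variance of a function of independent blocks by half the sum of the mean squared changes caused by resampling one block. Take as blocks the data of one curve on one subgrid.

Resampling curve $j$ on subgrid $v$ changes only component $j$ of argument $v$ in a term of (10). By symmetry we may place this argument first in (18), which supplies the factor $w_j$. A term of order $k\ge2$ thus has, at each $t$, standard deviation at most
$$CM^{-1/2}h^{2-k}b^{k(\beta-2)}2^{5|l|/2}.$$
The sum over $|l|\le L$ is at most
$$C\{(L+1)\omega\}^{k-1}\Big(\frac{\log n}{Mnh^3}\Big)^{1/2}=o\big((Mnh^3)^{-1/2}\big). \tag{25}$$

The centered term of order one is $DX(\tilde f)[\xi]$, where $\xi$ is the noise in $\hat f_h^1$. By (13) and (19) it equals
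$$\sum_j\tilde c_j(t)\,s_{j1}\xi_j'(\tilde x_{j1})+\sum_j\Lambda^j(t).$$
Here $\tilde c_j=\partial X/\partial\theta_{j1}$ and the peak $\tilde x_{j1}$ belong to $\tilde f$. The term $\Lambda^j$ is linear in $\xi_j$ and bounded by $Cw_j|\xi_j|_0$. These terms are independent and centered. By (21) their sum has variance at most $C\log n/(Mnh)=o(1/(Mnh^3))$.

Put $Y_j=(nh^3)^{1/2}s_{j1}\xi_j'(\tilde x_{j1})$. By (23), the $Y_j$ are independent and centered, with variances $\kappa\sigma_j^2+o(1)$. By Lemma 4.2, $\tilde c_j$ differs from its value $c_j$ at the true sample by $o(1)w_j$. Together with (25) this gives
$$(Mnh^3)^{1/2}\big(\hat X(t)-E\hat X(t)\big)=M^{1/2}\sum_jc_j(t)Y_j+o_{L^2}(1), \tag{26}$$
uniformly on $\mathcal E$. In particular the conditional variance is $O(1/(Mnh^3))$.

*Step 5: conclusion.* Truncation does not increase the error, since the target is bounded. On $\mathcal E$ the conditional second moment of the estimator is $O(n^{1/2})$, so truncation changes its mean by $O(n^{1/2-\beta})=O(h^{\beta-1})$. The event $\mathcal E^c$ contributes $O(n^{-3\beta})$ to the bias and $O(n^{-2\beta})$ to the mean squared error. This proves (i).

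If $Mnh^{2\beta+1}\to0$, the conditional bias is negligible on the scale of (26). The leading term of (26) is a linear form in the errors. By (23), its coefficients have a bounded sum of squares and are uniformly $O((nh)^{-1/2})$. Lindeberg's theorem applies jointly to finitely many such forms, along any subsequence on which their covariance matrix converges. That matrix differs by $o(1)$ from the covariance matrix of the corresponding $U$ variables, uniformly on $\mathcal E$. This proves (ii).

For $i\ne i'$ we have $\sum_jw_{ij}w_{i'j}=3/m$, which gives the covariance bound in (iii). Finally, take identical curves satisfying Assumption D in Section 5.2, with equal positive error variances. Then (20) gives $U_i(t_0)=\zeta(t_0)(Z_i-m^{-1}\sum_jZ_j)$, and the correlation is $-1/(m-1)$. $\square$

PROOF OF THEOREM 6.2. *Upper bounds.* Neither (17) nor (22) uses Assumption D. They show that the plug-in estimator has error $O(b^{\beta-1})$ on $\mathcal E$, which gives the upper bounds in (i). For (ii) and (iii), apply Theorem 6.1(i) with the smallest $h=2^{-L}b$ that is at least
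$$\max\{(Mn)^{-1/(2\beta+1)},\ b^{\beta-2}\log^2n\},$$
where $M=1$ or $M=m$, respectively.

*Preparation for the lower bounds.* We use the method of two priors [Tsybakov (2009), Section 2.7]. Suppose that, with probability tending to one, the two priors place the target in two sets at distance at least $d$. Suppose also that the total variation distance between the two laws of the data stays bounded away from one. Then the minimax root mean squared error is at least $cd$.

Start from the sample $f^\circ$ of Section 5.2, with $a_j=1$ for $j\le m_1=\lfloor m/2\rfloor$ and $a_j=2$ otherwise. For (ii) and (iii), choose $F>0$ with the following properties:

- $F'(x)=1-(x-\frac12)^2/2$ near $\frac12$, and $|F'(x)|<1$ for $x\ne\frac12$;
- $F'$ has a single zero, which is simple and located at $\frac34$.

Then Assumption D holds for small $\delta$. For (i), choose instead $F$ with $F'=1$ on an interval, $|F'|\le1$, and $|F'|$ not constant.

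Each perturbation below is a sum of at most two functions $u$ satisfying $|u|_k\le Cr^{\beta-k}$, $k\le p$, for some $r\le b$. It is therefore bounded in $C^\beta$ and tends to zero in $C^3$. By Lemmas 4.2 and 4.3, the perturbed samples lie in the required class when $R$ is large and $\delta$ is small.

For $\mu$ we perturb only curves $j\le m_1$. For two such samples, (16) and (20) give
$$\mu^*(t_0)-\mu(t_0)=\frac{d_m}m\sum_{j\le m_1}\vartheta_j+o\big(\max_j|\vartheta_j|\big)+O(|f^*-f|_0), \tag{27}$$
where $d_m=(1-\bar a)F'(t_0)\zeta(t_0)$. Here $c\le|d_m|\le C$ and $m_1/m\ge1/3$. For $g$ we perturb only the first curve. Then $g_1^*(t_0)-g_1(t_0)$ has the same expansion, with leading term $(1-1/m)\zeta(t_0)\vartheta_1$.

Fix a smooth $\psi$ supported in $(-\frac12,\frac12)$ with $\psi'(0)=1=\sup|\psi'|$. Put $\psi_{r,x}=r^\beta\psi((\cdot-x)/r)$.

*The terms $n^{-\eta}$ and $(mn)^{-\eta}$.* Let $m\le n^{2\beta}$ and $r=(mn)^{-1/(2\beta+1)}$, so that $nr\ge1$. Compare $f^\circ$ with the sample obtained by adding $\psi_{r,1/2}$ to the first $m_1$ curves. The Kullback–Leibler divergence is at most $Cmnr^{2\beta+1}=C$, so the total variation distance is bounded away from one. We have $\vartheta_j=r^{\beta-1}$ and $|f^*-f|_0=O(r^\beta)$. Thus (27) gives
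$$\mathcal R(\mu;\mathcal S^*)\ge c(mn)^{-\eta}\qquad\text{for }m\le n^{2\beta}. \tag{28}$$
Perturbing only the first curve, with $r=n^{-1/(2\beta+1)}$, proves the lower bound in (ii) for every $m$.

*The second term in* (iii). Let $m\ge n^{\beta-3}$. We move each peak by a random amount and add a ripple whose phase at the peak cannot be recovered. Put
$$\tau^2=C_1\log n,\qquad r=b^{\beta-2}/\tau^2,\qquad y=x-\tfrac12,$$
with a large constant $C_1$. Let $\chi$ be smooth, supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Define
$$u(x)=\frac{b^{\beta-2}}{2\tau}\,y^2\chi(y/b),\qquad v(x)=r^\beta\sin(y/r)\chi(y/b).$$
For $j\le m_1$ let $f_j=F+z_ju+s_jv$, with independent pairs $(z_j,s_j)$. Under both priors $\Pi_\pm$, the variable $z_j$ is standard normal conditioned on $|z_j|\le\tau$. Given $z_j$, the sign $s_j\in\{-1,1\}$ has mean $\pm\cos(\tau z_j)$ under $\Pi_\pm$.

For $|y|\le b/2$ we have $(F+z_ju)'=1-y^2/2+z_j\tau ry$. By Lemma 4.3 the peak of this function is at $y=z_j\tau r$, where $v'=r^{\beta-1}\cos(\tau z_j)$. The function decreases at least quadratically away from its peak. Adding $s_jv'$ therefore changes its sup-norm by the value of $s_jv'$ at the peak, up to $O(\|v''\|^2)$. Thus
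$$\|f_j'\|-\|(F+z_ju)'\|=s_jr^{\beta-1}\cos(\tau z_j)+O(r^{2\beta-4}).$$
The remainder is $o(r^{\beta-1})$ because $\beta>3$. Let $\mu_0(z)$ be the value of $\mu(t_0)$ when all ripples are omitted. By (27),
$$\mu(t_0)=\mu_0(z)+\frac{d_mr^{\beta-1}}m\sum_{j\le m_1}s_j\cos(\tau z_j)+o(r^{\beta-1}).$$

The variable $\mu_0(z)$ has the same law under both priors. By (17), changing one $z_j$ changes it by at most $Cb^{\beta-1}/m$. The Efron–Stein inequality gives
$$\operatorname{Var}\mu_0(z)\le Cb^{2\beta-2}/m=o(r^{2\beta-2}),$$
since $b/r\le Cn^{(\beta-3)/(2\beta+1)}\log n$ and $m\ge n^{\beta-3}$. Also $E\cos^2(\tau z_j)\to1/2$. Hence, under $\Pi_\pm$,
$$\mu(t_0)=E\mu_0(z)\pm\frac{d_mm_1}{2m}r^{\beta-1}+o_P(r^{\beta-1}). \tag{29}$$

It remains to compare the laws of the data. Let $\mathbf u$ and $\mathbf v$ be the vectors of design values of $u$ and $v$. For large $C_1$, the Euclidean norm satisfies
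$$|\mathbf u|^2\le Cnb^{2\beta+1}/\tau^2=C/C_1\le\sigma^2 .$$
Consider one curve, subtract $F$, and first take $z$ exactly standard normal. The difference of the two densities at $\mathbf y$ is $\sum_{s=\pm1}s\,\varrho(\mathbf y-s\mathbf v)$, where
$$\varrho(\mathbf y)=E[\cos(\tau z)\varphi_\sigma(\mathbf y-z\mathbf u)]$$
and $\varphi_\sigma$ is the density of the error vector $\boldsymbol\varepsilon$. Given $z\mathbf u+\boldsymbol\varepsilon$, the variable $z$ is normal with variance $(1+|\mathbf u|^2/\sigma^2)^{-1}\ge1/2$. Therefore
$$\int|\varrho|=E\big|E[\cos(\tau z)\mid z\mathbf u+\boldsymbol\varepsilon]\big|\le e^{-\tau^2/4}.$$
Conditioning on $|z|\le\tau$ changes each law by at most $2e^{-\tau^2/2}$ in total variation. For the whole sample the distance is thus at most $Cme^{-\tau^2/4}$, which tends to zero if $C_1>4q$. By (29),
$$\mathcal R(\mu;\mathcal S^*)\ge c(b^{\beta-2}/\log n)^{\beta-1}\qquad\text{for }m\ge n^{\beta-3}. \tag{30}$$
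For $m\le n^{\beta-3}$ the rate in (28) dominates that in (30), and for $m\ge n^{2\beta}$ the reverse holds. This proves (iii).

*The lower bounds in* (i). Let $k=\lfloor\frac15\log(1/b)\rfloor$, and let $P_0,\dots,P_k$ be the Lagrange polynomials for the nodes $0,1/k,\dots,1$. Consider the signed measure with mass $1$ at the point $2$ and mass $-P_l(2)$ at $l/k$. It annihilates polynomials of degree at most $k$. Its normalized positive and negative parts $\pi_\pm$ therefore have the same first $k$ moments. The measure $\pi_-$ is supported in $[0,1]$. Since
$$\sum_l|P_l(2)|\le\sum_l\frac{(2k)^k}{l!(k-l)!}=\frac{(4k)^k}{k!}\le(4e)^k,$$
we have $\pi_+\{2\}\ge(4e)^{-k}\ge b^{1/2}$.

Inside the interval where $F'=1$, choose $N\asymp1/b$ disjoint cells of length $b$, with centers $x_l$. For a small constant $c_0$, put
$$f_j=F+c_0\sum_{l\le N}z_{jl}\psi_{b,x_l},\qquad j\le m_1,$$
where the $z_{jl}$ are independent with law $\pi_+$ or $\pi_-$. Then $\|f_j'\|=1+c_0b^{\beta-1}\max_lz_{jl}$. Under $\pi_-$ all these maxima lie in $[0,1]$. Under $\pi_+$ they all equal $2$, except with probability at most $m\exp(-Nb^{1/2})\to0$. By (27), applied relative to $f^\circ$, the targets are separated by $cb^{\beta-1}$.

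The data in one cell have a sufficient statistic with law $N(\rho z_{jl},1)$, where $\rho^2\le Cc_0^2\log n$. Let $\varphi$ be the standard normal density and $\pi=\pi_+-\pi_-$. By the Cauchy–Schwarz inequality, the squared $L^1$ distance between the two mixtures is at most
$$\int\frac{\{\int\varphi(x-\rho z)\pi(dz)\}^2}{\varphi(x)}dx=\sum_{l>k}\frac{\rho^{2l}}{l!}\Big(\int z^l\pi(dz)\Big)^2\le\sum_{l>k}\Big(\frac{4e\rho^2}{k}\Big)^l.$$
Since $k\asymp\log n$, this is at most $n^{-2q-4}$ when $c_0$ is small. There are at most $n^{q+1}$ cells in the sample, so the total variation distance tends to zero. Hence $\mathcal R(\mu;\mathcal S)\ge cb^{\beta-1}$. Perturbing only the first curve gives the same bound for $g$. $\square$

REMARK 6.2. (i) WG also allow the average to be smoothed, by minimizing $\int(\mu-u)^2+\lambda\int u''^2$ over $u$. For fixed $\lambda>0$ the minimizer is $S_\lambda\mu$, where $S_\lambda$ is a bounded linear map from $L^2$ to $C[0,1]$. It is injective, because $\lambda u^{(4)}+u=\mu$. Theorem 6.2 remains true for $S_\lambda\mu$. The upper bounds follow by integrating the pointwise risk. For the lower bounds, apply $S_\lambda$ to (16) and choose $t_0$ with $S_\lambda(F'\zeta)(t_0)\ne0$.

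(ii) Monotone growth curves attain $\|f_i\|$ at an endpoint. Theorem 6.1 still holds if, for $k=0$, Assumption D is replaced by $|f_i(x)|\le\|f_i\|-\delta|x-x_{i0}|$ with $x_{i0}\in\{0,1\}$. For nearby curves $\theta_{i0}$ is then the linear functional $s_{i0}f_i(x_{i0})$, which satisfies all the bounds drawn from (19).

(iii) The power of $\log n$ in the second term of Theorem 6.2(iii) is not determined here. The estimators use the value of $\beta$, the parameters $a$ and $\alpha$ are fixed, and our conditions on the design and on the tails of the errors are stronger than those stated by WG.
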